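# Distributed Adversarial Bandits with Private Features: The Minimax Regret for Arbitrary Loss Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed adversarial bandits, $N$ agents choose among $K$ common arms and are judged on the average of their local losses. Known guarantees exploit structure in the losses only when all agents share that structure. We let each agent have its own features and its own class of loss functions. Under a mild normalization, we determine the minimax regret up to logarithmic factors. It is the sum of a communication cost, which does not depend on the classes, and a bandit cost, which is governed by one combinatorial parameter of each class. A gossip algorithm attains the bound without any agent knowing the features of another. As a consequence, agents that can each learn alone at rate $T^\alpha$, with $\alpha\ge1/2$, can learn together at rate $T^{1/(2-\alpha)}$. This exponent is tight for every $\alpha$, and it improves to $\alpha$ for symmetric classes. With $d$ private features per agent, the bandit cost is $\sqrt{dT/N}$ for linear losses and $T(NT)^{-2/(d+4)}$ for convex losses.

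## 1 Introduction

In a distributed adversarial bandit problem, $N$ agents on a network repeatedly choose among $K$ common arms. An agent observes its own local loss on the arm it plays, but its regret is measured on the average of all local losses. Yi and Vojnović (2023) obtained regret of order $T^{2/3}$ over $T$ rounds. Qiu, Zhang and Cesa-Bianchi (2026) found the minimax rate, which is $\sqrt{(\rho^{-1/2}+K/N)T}$ up to logarithmic factors, where $\rho$ is the spectral gap of the gossip matrix. For losses that are linear in $d$ features, they obtained $\sqrt{(\rho^{-1/2}+1/N)dT}$.

Their linear model lets the losses differ between agents but requires the features to agree. Whatever makes the losses differ will often make the features differ too. If an arm is a pricing policy, for example, each store experiences it through the price that it sets in that store.

Averaging then destroys the structure. The average of $N$ losses, each linear in its own $d$ features, can have dimension $Nd$. The average of a convex function of $x$ and a convex function of $x^2$ need not be convex in either variable. We therefore ask:

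> *If every agent could learn its own losses alone, how fast can the agents learn their average together?*

**Contributions and technical challenges.** We attach to the loss class of agent $i$ a *dip number* $\mathfrak d_i(\varepsilon)$. It counts the points at which one loss function can be lowered by $\varepsilon$, one point at a time, with little effect on the other points. Theorems 1 and 8 show that, up to logarithmic factors, the minimax regret is

$$
\sqrt{\rho^{-1/2}T}\;+\;\frac1N\inf_{\varepsilon_1,\dots,\varepsilon_N>0}\Bigg\{T\sum_{i=1}^N\varepsilon_i+\sqrt{T\sum_{i=1}^N\mathfrak d_i(\varepsilon_i)}\Bigg\},
$$

capped at $T$. The second term is necessary on every network. The first is necessary on networks whose diameter is of order $\rho^{-1/2}$. There are three main consequences.

- **Private features can raise the exponent of $T$, by a bounded amount.** A single-agent rate $T^\alpha$ becomes at worst $T^{1/(2-\alpha)}$, and this is attained (Theorem 7). In particular, the $T^{2/3}$ rate that Qiu et al. removed becomes unavoidable for some classes that one agent learns at rate $\sqrt T$.
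- **They cost nothing for symmetric classes.** For linear losses we obtain $\widetilde O\big(\sqrt{(\rho^{-1/2}+d/N)T\log K}\big)$. Concatenating the features and applying the linear bound of Qiu et al. gives $\sqrt{\rho^{-1/2}NdT}$ instead.
- **Convex losses suffer a curse of dimensionality.** Their exponent is $(d+2)/(d+4)$, against $1/2$ for bandit convex optimization on one convex domain (Bubeck et al., 2017).

The main obstacle is that the average loss decides which arms are played. An agent must therefore estimate its loss on arms that it would have discarded on its own. Unbiased estimation is too expensive, since even monotone functions span all of $\mathbb R^K$.

We instead let each agent solve a quadratic program over its own class. The optimality conditions give an estimate that errs downward on every arm and has small bias on average. Such estimates can be very negative, which invalidates the usual analysis of exponential weights over a block of rounds. We use a logistic update whose analysis needs only an exponential moment bound. That bound multiplies across agents and rounds, so the number of agents reduces the bandit cost and the block length does not increase it.

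### 1.1 Related works

**Distributed and cooperative bandits.** Blocking with accelerated gossip, and the comparison with a fictitious centralized learner, follow Wan et al. (2024) and Qiu et al. (2026). Alternating two learners to absorb a delay is due to Joulani et al. (2013). Delay is known to have an additive cost for $K$-armed bandits (Cesa-Bianchi et al., 2019) and for linear bandits with one feature map (Ito et al., 2020; van der Hoeven et al., 2023).

**Heterogeneous federated bandits.** Huang et al. (2021) allow client-specific features, with stochastic rewards and parameters common to all clients. Réda et al. (2022), Salgia et al. (2022) and Li et al. (2024) optimize averages of different stochastic objectives on a shared domain. To our knowledge, agent-specific loss classes have not been characterized.

**Complexity of structured bandits.** The decision-estimation coefficient bounds the regret of a centralized learner (Foster et al., 2021b), and adversarial losses lead to the convex hull of the class (Foster et al., 2022). That theory would treat all agents as one joint model, whereas our formula and estimators treat each class separately. The dip number is a one-sided variant, for the convex hull, of the star number (Hanneke and Yang, 2015; Foster et al., 2021a). Lemma 4 is an analogue of the bounds on disagreement coefficients in those papers.

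**Loss estimation.** Deriving estimators from convex programs goes back to Donoho (1994) and Juditsky and Nemirovski (2009). In online learning it underlies exploration by optimisation (Lattimore and Szepesvári, 2020). Our exponential moment condition is the one satisfied by implicit exploration (Neu, 2015).

## 2 Preliminaries

Let $[K]=\{1,\dots,K\}$. For a distribution $p$ on $[K]$, write $\langle u,v\rangle_p=\sum_kp(k)u(k)v(k)$ and $\|u\|_p^2=\langle u,u\rangle_p$. The convex hull is denoted by $\operatorname{co}$, and $\log$ has base 2. We assume $N,K,T\ge2$. The notation $\widetilde O,\widetilde\Omega$ hides factors polylogarithmic in $N$ and $T$, but not in $K$.

**Distributed bandits with private features.** Agent $i$ has a set $X_i$, a feature map $\phi_i:[K]\to X_i$, and a class $\mathcal F_i$ of functions $X_i\to[-1,1]$ that contains the zero function. An oblivious adversary fixes functions $f_{t,i}\in\mathcal F_i$. The local and global losses are

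$$
\ell_t(i,k)=f_{t,i}(\phi_i(k)),\qquad \bar\ell_t(k)=\frac1N\sum_{i=1}^N\ell_t(i,k).
$$

For each $(t,i,k)$, the adversary also fixes a distribution on $[-1,1]$ with mean $\ell_t(i,k)$. Agent $i$ plays $A_t(i)$ and observes an independent draw $Y_t(i)$ from the corresponding distribution. Point masses give the exact feedback of Qiu et al. We allow noise because, in an arbitrary class, one exact value could encode the whole function. The regret is

$$
\mathrm{Reg}_T=\max_{i\in[N]}\max_{k\in[K]}\mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t(i))-\bar\ell_t(k)\big).
$$

Let $\mathrm{Reg}_T^\star$ be the supremum, over feature maps, of the minimax value of $\mathrm{Reg}_T$. Lower bounds on $\mathrm{Reg}_T^\star$ thus apply to agents that know all the feature maps.

**Gossip protocol.** The agents form a connected graph of diameter $D$ and exchange messages with their neighbors after each round. Our lower bounds allow arbitrary messages. Our algorithm only forms weighted averages of vectors in $\mathbb R^K$. The weights come from a symmetric, doubly stochastic matrix $W$ supported on the graph, whose second largest singular value is $1-\rho<1$. We use Chebyshev acceleration (Lemma 9).

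**The dip number.** The following parameter determines the bandit cost.

**Definition 1.** An *$\varepsilon$-dip system* of size $m$ for $\mathcal F$ consists of points $x_1,\dots,x_m$ and functions $f_0,\dots,f_m\in\operatorname{co}\mathcal F$ whose differences $g_a=f_0-f_a$ satisfy

$$
g_b(x_b)=\varepsilon\qquad\text{and}\qquad\sum_{a\ne b}g_a(x_b)^2\le\frac{\varepsilon^2}{64}\qquad\text{for all }b\in[m].
$$

The *dip number* $\mathfrak d(\mathcal F,\varepsilon)$ is the supremum of the sizes of such systems. We set $\mathfrak d_i(\varepsilon)=\min\{K,\mathfrak d(\mathcal F_i,\varepsilon)\}$.

The points of a dip system are distinct, and $|g_a(x_b)|\le\varepsilon/8$ for $a\ne b$. Deleting points preserves the definition. By convexity the $g_a$ can be scaled down, so $\mathfrak d_i$ is nonincreasing. It vanishes for $\varepsilon>2$. For $\Lambda\ge1$, define the *bandit cost*

$$
\mathfrak R(\Lambda)=\frac1N\inf_{\varepsilon_1,\dots,\varepsilon_N>0}\Bigg\{T\sum_i\varepsilon_i+\sqrt{\Lambda T\sum_i\mathfrak d_i(\varepsilon_i)}\Bigg\}.
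$$

Note that $\mathfrak R(1)\le\mathfrak R(\Lambda)\le\sqrt\Lambda\,\mathfrak R(1)$.

## 3 Arbitrary Loss Classes: A Black-Box Reduction to Optimistic Estimation

The reduction needs one object from each agent. This is an estimator that maps a full-support distribution $p$, an arm $A\sim p$ and an observation $Y$ to a vector $\hat\ell\in\mathbb R^K$.

**Definition 2.** An estimator is *$(\lambda,\omega)$-optimistic* for an agent if, for every $p$, every loss vector $\ell$ that the agent can face, and every admissible noise:

- **(O1)** $\mathbb E\,e^{\lambda\hat\ell(k)}\le e^{\lambda\ell(k)}$ for all $k$;
- **(O2)** $\langle p,\ell-\mathbb E\hat\ell\rangle\le\omega$;
- **(O3)** $\|\hat\ell\|_\infty\le1+1/\lambda$.

Split the rounds into blocks $\mathcal T_1,\mathcal T_2,\dots$ of length $B$, the last possibly shorter. The block length and update function are

$$
B=\big\lceil2\rho^{-1/2}\log(4NT)\big\rceil,\qquad\psi(z)=\frac2{1+e^z}.
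$$

> **Algorithm 1: Reduction to optimistic estimation (agent $i$)**
>
> **Input:** a learning rate $\eta$ and an estimator.
>
> **Initialization:** $w^0=w^1=(1,\dots,1)\in\mathbb R^K$.
>
> For each block $\tau=1,2,\dots$:
> 1. Let $p_\tau(i)$ be proportional to $w^{\tau\bmod2}$.
> 2. In each round $t\in\mathcal T_\tau$, play $A_t(i)\sim p_\tau(i)$ and compute $\hat\ell_t(i)$. If $\tau\ge2$, also take one step of the gossip that averages $s_{\tau-1}(1),\dots,s_{\tau-1}(N)$.
> 3. Set $s_\tau(i)=\sum_{t\in\mathcal T_\tau}\hat\ell_t(i)$.
> 4. If $\tau\ge2$, let $z_{\tau-1}(i)$ be the gossip output. Multiply $w^{(\tau-1)\bmod2}(k)$ by $\psi(\eta z_{\tau-1}(i,k))$ for every $k$.

We now construct the estimator. Let $\mathcal C_i\subseteq[-1,1]^K$ be the closed convex hull of $\{f\circ\phi_i:f\in\mathcal F_i\}$. Given $p$ and $\gamma>0$, agent $i$ solves the concave quadratic program

$$
\max_{u,v_1,\dots,v_K\in\mathcal C_i}\ \sum_kp(k)\Big(u(k)-v_k(k)-\gamma\|u-v_k\|_p^2\Big).\tag{1}
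$$

Writing $g_k=u-v_k$ at a maximizer, it uses

$$
\hat\ell(k)=v_k(k)+2\gamma\,g_k(A)\big(Y-v_k(A)\big)-\gamma\|g_k\|_p^2.\tag{2}
$$

**Theorem 1.** *Fix $\varepsilon_1,\dots,\varepsilon_N>0$ and let*

$$
V=\frac{2^{15}\log(4T)}{N^2}\sum_i\mathfrak d_i(\varepsilon_i),\qquad\eta=\min\Bigg\{\frac1B,\sqrt{\frac{4\ln K}{(2B+V)T}}\Bigg\},\qquad\gamma=\frac N{16\eta}.
$$

*For all feature maps, Algorithm 1 with the estimator (2) satisfies*

$$
\mathrm{Reg}_T\le4\sqrt{(2B+V)T\ln K}+\frac{4T}N\sum_i\varepsilon_i+5.
$$

*Hence $\mathrm{Reg}_T^\star=\widetilde O\big(\sqrt{\rho^{-1/2}T\log K}+\mathfrak R(\log K)\big)$.*

An agent needs no knowledge of the other classes beyond the number $\eta$. The algorithm uses no forced exploration.

**Proof sketch of Theorem 1.** There are three ingredients, all proved in Appendix B. The first is the reduction. It shows that the estimators need to be optimistic only at rate $\eta/N$, whatever the block length.

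**Lemma 2.** *If $\eta\le1/B$ and each agent $i$ uses an $(\eta/N,\omega_i)$-optimistic estimator, then*

$$
\mathrm{Reg}_T\le\frac{4\ln K}\eta+2\eta BT+\frac{4T}N\sum_i\omega_i+1.
$$

The second ingredient comes from the optimality conditions of (1). Optimality in $v_k$ gives (O1), and optimality in $u$ gives (O2). Let $\omega_i(\gamma)$ be the supremum over $p$ of the value of (1).

**Lemma 3.** *The estimator (2) is $\big(\frac1{16\gamma},\omega_i(\gamma)\big)$-optimistic.*

Finally, if (1) has a large value, then arms sampled from $p$ yield a large dip system.

**Lemma 4.** *For all $\varepsilon,\gamma>0$, we have $\omega_i(\gamma)\le\varepsilon+\frac1T+512\log(4T)\,\mathfrak d_i(\varepsilon)/\gamma$.*

## 4 Rates for Specific Classes

### 4.1 Linear Losses

For linear classes, the value of (1) can be bounded directly.

**Corollary 5.** *Suppose the losses of agent $i$ are linear in $\phi_i(k)\in\mathbb R^{d_i}$, and let $d=\frac1N\sum_id_i$. With $V=16d/N$ in the tuning of Theorem 1,*

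$$
\mathrm{Reg}_T\le4\sqrt{(2B+16d/N)\,T\ln K}+1.
$$

For shared features, this removes the factor $\sqrt d$ from the communication cost in the linear bound of Qiu et al. Our messages have $K$ coordinates, however, while theirs have $O(d)$.

### 4.2 Nonparametric Losses

Suppose all agents have the same class. At least half of the $\varepsilon_i$ are at most twice their mean, so taking them all equal changes $\mathfrak R$ by at most a constant factor. If $\mathfrak d(\mathcal F,\varepsilon)=\Theta(\varepsilon^{-\kappa})$ and $K\ge NT$, balancing the two terms gives

$$
\mathfrak R(1)=\Theta\big(T(NT)^{-1/(\kappa+2)}\big).\tag{3}
$$

**Proposition 6.** *For $\varepsilon\le1$, the following classes of $[-1,1]$-valued functions have the stated dip numbers.*

| Class | $\mathfrak d(\mathcal F,\varepsilon)$ | Order of $\mathfrak R(1)$ |
|---|---|---|
| all functions on $[0,1]$ | $\infty$ | $\sqrt{KT/N}$ |
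| linear on the unit ball of $\mathbb R^d$ | $\Theta(d)$ | $\sqrt{dT/N}$ |
| nondecreasing on $[0,1]$ | $\Theta(1/\varepsilon)$ | $T(NT)^{-1/3}$ |
| 1-Lipschitz on $[0,1]^d$ | $\Theta_d(\varepsilon^{-d})$ | $T(NT)^{-1/(d+2)}$ |
| convex and 1-Lipschitz on $[0,1]^d$ | $\Theta_d(\varepsilon^{-d/2})$ | $T(NT)^{-2/(d+4)}$ |

The last column is capped at $T$, and its last four rows assume $K\ge NT$. By Theorem 8, every row is tight up to logarithmic factors for all $N\ge2$. The proofs for this section are in Appendix C.

## 5 From Learning Alone to Learning Together

Call $\mathcal F$ *learnable alone at rate $(C,\alpha)$* if, for every feature map on $K$ arms and every horizon $n$, a single agent can guarantee regret $Cn^\alpha$ on its own losses. The constant $C$ may depend on $K$ and on the class.

**Theorem 7.** *Let $C\ge1$, $\alpha\in[1/2,1)$ and $\beta=1/(2-\alpha)$.*

*(a) If every $\mathcal F_i$ is learnable alone at rate $(C,\alpha)$, then*

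$$
\mathrm{Reg}_T^\star=\widetilde O\Big(\sqrt{\rho^{-1/2}T\log K}+C\,T^\beta\big(\tfrac{\log K}N\big)^{1-\beta}\Big).
$$

*(b) If in addition $\mathcal F_i=-\mathcal F_i$ for all $i$, the bound holds with $\alpha$ in place of $\beta$.*

*(c) For every $\alpha$, some class is learnable alone at rate $(O_\alpha(1),\alpha)$ for all $K$, yet has $\mathrm{Reg}_T^\star=\widetilde\Omega_\alpha(T^\beta N^{\beta-1})$ on every network whenever $K\ge NT$.*

The loss in the exponent has a simple cause. A single agent only needs to search among dips at which $f_0$ is nearly minimal. In a network, other agents can cancel the variation of $f_0$, so dips at all of its $O(1/\varepsilon)$ levels compete. A symmetric class can take $f_0=0$ from the start.

Nondecreasing losses are the extreme case. With one feature map, the arm with the smallest feature is always optimal and the regret is zero. With two agents and private features, the regret can be of order $T^{2/3}$. The proof of Theorem 7 is in Appendix D.

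## 6 Lower Bound

To fix the scale, assume that each $\mathcal F_i$ contains a function $h_i$ with two values at distance at least 1. Assume also one of the following:

- **(i)** $N\ge1+\lceil\log T\rceil$;
- **(ii)** the range of each $h_i$ contains a closed interval of length 1.

Condition (ii) is automatic for continuous functions on connected domains.

**Theorem 8.** *Suppose each class is shared by at least $\nu\ge1$ agents, and let $\Lambda=\min\{\nu,\log K\}$. Under the assumptions above, on every connected graph,*

$$
\mathrm{Reg}_T^\star=\widetilde\Omega\Big(\min\{T,\sqrt{DT}\}+\mathfrak R(\Lambda)\Big).
$$

The proof is in Appendix E. The bandit cost matches Theorem 1 within a factor $\widetilde O(\sqrt{\log K})$. When $\nu\ge\log K$, its dependence on $\log K$ matches as well.

The communication cost matches within $\widetilde O(\sqrt{\log K})$ whenever $D=\widetilde\Omega(\rho^{-1/2})$, as for lazy random walks on cycles and expanders. If arbitrary messages are allowed, flooding computes exact averages with $B=D$. The two bounds then match in this sense on every graph.

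## Appendix A. Auxiliary Results

The first lemma is standard; see Scaman et al. (2017).

**Lemma 9.** *If agent $i$ holds the coordinate $x_i$ of $x\in\mathbb R^N$, then $B$ rounds of gossip give every agent the mean of $x$ to within $2^{1-B\sqrt\rho}\|x\|_2$.*

*Proof.* Let $\sigma=1-\rho$. If $\sigma=0$, one step is exact. Otherwise apply $C_B(W/\sigma)/C_B(1/\sigma)$, where $C_B$ is the Chebyshev polynomial of degree $B$. Its three-term recursion takes one multiplication by $W$ per round. This matrix fixes constant vectors and has norm at most $1/C_B(1/\sigma)$ on their orthogonal complement. Finally, $C_B(y)\ge\frac12(y+\sqrt{y^2-1})^B$ for $y\ge1$, and $1/\sigma\ge1+\rho$. Hence $C_B(1/\sigma)\ge\frac12(1+\sqrt\rho)^B\ge2^{B\sqrt\rho-1}$. ∎

**Lemma 10.** *The function $\ln\psi$ is 1-Lipschitz. If $|y|\le1$ and a bounded random variable $Z$ satisfies $\mathbb Ee^Z\le e^y$, then*

$$
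\mathbb E\ln\psi(Z)\ge-\frac y2-\frac{y^2}8,\qquad\mathbb E\psi(Z)-1\le-\frac y2+(y-\mathbb EZ)+\frac{y^2}2.
$$

*Proof.* The derivative of $\ln\psi$ is $-e^z/(1+e^z)$, which lies in $[-1,0]$. By Jensen's inequality,

$$
-\mathbb E\ln\psi(Z)\le\ln\frac{1+e^y}2=\frac y2+\ln\cosh\frac y2\le\frac y2+\frac{y^2}8.
$$

Next, $\psi(z)\le1-z+(e^z-1)/2$ for all real $z$. Indeed, the two sides agree to first order at 0, and $\psi''(z)=2e^z(e^z-1)/(1+e^z)^3\le e^z/2$. Take expectations and use $e^y-1\le y+y^2$. ∎

In the lower bounds, we *give an agent the mean loss* $f\in\operatorname{co}\mathcal F_i$ as follows. Its loss function is drawn independently in each round from a mixture over $\mathcal F_i$ with mean $f$, and its observations take values in $\{-1,1\}$. The draw in a round is independent of the arms played in that round. The worst-case regret is therefore at least the expected regret computed with the mean losses.

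The next lemma adapts the argument of Auer et al. (2002).

**Lemma 11.** *Let each arm carry a label in $[m]$, where $m\ge2$. Suppose $w$ agents, called workers, each have an $\varepsilon$-dip system of size $m$, and each maps the arms with label $a$ to its own point $x_a$. Let*

$$
0<\delta\le\min\Big\{\frac\varepsilon2,\frac14\sqrt{\frac m{wT}}\Big\}.
$$

*Draw $v$ uniformly from $[m]$, and give each worker the mean loss $f_0/2-(\delta/\varepsilon)g_v$ formed from its own system. If the other agents' mean losses do not depend on $v$, then in every round each agent plays a label other than $v$ with probability at least $1/4$.*

*Proof.* A worker's mean loss is half of a convex combination of $f_0$ and $f_v$. It therefore belongs to $\operatorname{co}\mathcal F_i$ and takes values in $[-\frac12,\frac12]$. Two $\{-1,1\}$-valued laws with means $\mu,\mu'$ in this interval have KL divergence at most $\frac43(\mu-\mu')^2$.

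Let $P_v$ be the law of the whole interaction given $v$. Let $P_0$ be its law when the workers have mean loss $f_0/2$. Since $\sum_vg_v(x_b)^2\le\frac{65}{64}\varepsilon^2$ for every $b$, the chain rule gives $\sum_v\mathrm{KL}(P_0\|P_v)\le2wT\delta^2$.

By Pinsker's and Jensen's inequalities, the total variation distance between $P_0$ and $P_v$ averages at most $\delta\sqrt{wT/m}\le\frac14$. Hence label $v$ is played with probability at most $\frac1m+\frac14\le\frac34$. ∎

## Appendix B. Omitted Proof Details for Section 3

### B.1 Proof of Lemma 2

Let $\bar z_\tau=\frac1N\sum_is_\tau(i)$ and $L_\tau=\sum_{t\in\mathcal T_\tau}\bar\ell_t$. Let $q_\tau$ be the distribution that Algorithm 1 would compute from the exact averages. Thus $q_\tau(k)$ is proportional to the product of $\psi(\eta\bar z_{\tau'}(k))$ over the earlier blocks $\tau'$ with the parity of $\tau$.

**The agents are close to $q_\tau$.** By (O3), $\eta|s_\tau(i,k)|\le B(\eta+N)\le2NB$. Applying Lemma 9 to each coordinate gives

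$$
\eta\,|z_\tau(i,k)-\bar z_\tau(k)|\le\frac2{(4NT)^2}\cdot2N^{3/2}B\le\frac B{4T^2}.
$$

At most $T/B$ updates are used, and $\ln\psi$ is 1-Lipschitz. The logarithms of the actual and exact weights therefore differ by at most $1/(4T)$. After normalization, $|\ln(p_\tau(i,k)/q_\tau(k))|\le1/(2T)$. In particular,

$$
q_\tau\le2p_\tau(i)\quad\text{coordinatewise},\qquad\|p_\tau(i)-q_\tau\|_1\le1/T.\tag{4}
$$

**Optimism survives averaging.** Let $\mathbb E_\tau$ denote expectation given the history before block $\tau$. Given this history, the estimates $\hat\ell_t(i)$ with $t\in\mathcal T_\tau$ and $i\in[N]$ are independent. Multiplying (O1) over them gives

$$
\mathbb E_\tau e^{\eta\bar z_\tau(k)}\le e^{\eta L_\tau(k)}.\tag{5}
$$

Put $\xi_\tau=L_\tau-\mathbb E_\tau\bar z_\tau$. By (O1) and Jensen's inequality, each local bias $\ell_t(i)-\mathbb E_\tau\hat\ell_t(i)$ is nonnegative in every coordinate. So (4) and (O2) imply

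$$
\langle q_\tau,\xi_\tau\rangle\le\frac{2|\mathcal T_\tau|}N\sum_i\omega_i.\tag{6}
$$

**The regret of $q_\tau$.** Fix an arm $k$ and sum over the blocks of one parity. The total weight starts at $K$ and ends at no less than the weight of $k$. Using $\ln x\le x-1$,

$$
\sum_\tau\ln\psi(\eta\bar z_\tau(k))-\ln K\le\sum_\tau\sum_{k'}q_\tau(k')\big(\psi(\eta\bar z_\tau(k'))-1\big).
$$

By (5) and $\eta\|L_\tau\|_\infty\le\eta B\le1$, Lemma 10 applies conditionally to both sides. Taking expectations and multiplying by $2/\eta$ gives

$$
\mathbb E\sum_\tau\big(\langle q_\tau,L_\tau\rangle-L_\tau(k)\big)\le\frac{2\ln K}\eta+\sum_\tau\Big(2\,\mathbb E\langle q_\tau,\xi_\tau\rangle+\frac54\eta|\mathcal T_\tau|^2\Big).
$$

Add the two parities, and use (6) and $\sum_\tau|\mathcal T_\tau|^2\le BT$. By (4), replacing $q_\tau$ with $p_\tau(i)$ adds at most 1. ∎

### B.2 Proof of Lemma 3

Fix $\ell\in\mathcal C_i$, and define the affine functions

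$$
M_k(\ell)=v_k(k)+2\gamma\langle g_k,\ell-v_k\rangle_p.
$$

Since $p(k)>0$, first-order optimality of $v_k$ in the direction $\ell-v_k$ gives

$$
M_k(\ell)\le\ell(k).\tag{7}
$$

First-order optimality of $u$ in the direction $\ell-u$ gives

$$
\sum_kp(k)\big(\ell(k)-u(k)-2\gamma\langle g_k,\ell-u\rangle_p\big)\le0.
$$

This rearranges to

$$
\sum_kp(k)\big(\ell(k)-M_k(\ell)\big)\le\sum_kp(k)\big(g_k(k)-2\gamma\|g_k\|_p^2\big).\tag{8}
$$

By (2), $\mathbb E\hat\ell(k)=M_k(\ell)-\gamma\|g_k\|_p^2$. So (8) bounds $\langle p,\ell-\mathbb E\hat\ell\rangle$ by the value of (1), which proves (O2).

Let $Z=2\gamma g_k(A)(Y-v_k(A))$ and $\lambda=1/(16\gamma)$. Then $|Z|\le8\gamma$ and $\mathbb EZ^2\le16\gamma^2\|g_k\|_p^2$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$
\ln\mathbb Ee^{\lambda Z}\le\lambda\,\mathbb EZ+\lambda\gamma\|g_k\|_p^2.
$$

Hence $\ln\mathbb Ee^{\lambda\hat\ell(k)}\le\lambda M_k(\ell)$, and (7) proves (O1). Finally, $|\hat\ell(k)|\le1+12\gamma\le1+1/\lambda$, which is (O3). ∎

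### B.3 Proof of Lemma 4

By continuity, it suffices to bound the objective of (1) when $u$ and the $v_k$ come from functions in $\operatorname{co}\mathcal F_i$. Let $g_k=u-v_k$. For $s>0$, define

$$
S_s=\big\{k:\ s<g_k(k)\le2s,\ \ \gamma\|g_k\|_p^2\le g_k(k)\big\},\qquad P=p(S_s),\qquad m=\mathfrak d_i(s).
$$

We claim that $sP\le256m/\gamma$.

Suppose not. Draw $k_1,\dots,k_{2m+1}$ independently from $p$ conditioned on $S_s$, and let $\tilde g_a=s\,g_{k_a}/g_{k_a}(k_a)$. By convexity, $u-\tilde g_a$ comes from a function in $\operatorname{co}\mathcal F_i$. For $a\ne b$,

$$
\mathbb E\big[\tilde g_a(k_b)^2\mid k_a\big]\le\frac{s^2\|g_{k_a}\|_p^2}{g_{k_a}(k_a)^2P}\le\frac s{\gamma P}.
$$

Therefore $\mathbb E\sum_{a\ne b}\tilde g_a(k_b)^2\le2ms/(\gamma P)\le s^2/128$.

Call $b$ good if this sum is at most $s^2/64$. By Markov's inequality, each index is good with probability at least $1/2$, so some outcome has more than $m$ good indices. They form an $s$-dip system. Its points are distinct values of $\phi_i$, so its size is also at most $K$. This contradicts the definition of $m$ and proves the claim.

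Now let $\varepsilon'=\max\{\varepsilon,1/T\}$. Arms with $g_k(k)\le\varepsilon'$ contribute at most $\varepsilon'$ to (1). Every other arm with a positive contribution lies in one of $S_{\varepsilon'},S_{2\varepsilon'},S_{4\varepsilon'},\dots$. At most $\log(4T)$ of these sets are nonempty, and each contributes at most $2sP\le512\,\mathfrak d_i(\varepsilon)/\gamma$. ∎

### B.4 Proof of Theorem 1

Our choice of $\gamma$ gives $1/(16\gamma)=\eta/N$. Lemmas 2–4 then yield

$$
\mathrm{Reg}_T\le\frac{4\ln K}\eta+\eta(2B+V)T+\frac{4T}N\sum_i\varepsilon_i+5.
$$

If $\eta$ equals the second term in its definition, this is the stated bound. Otherwise $T\le2B\ln K$, and the stated bound exceeds the trivial bound $2T$. ∎

## Appendix C. Omitted Proof Details for Section 4

### C.1 Proof of Corollary 5

Let $e_1,\dots,e_r$, with $r\le d_i$, be a basis of the span of $\mathcal C_i$ that is orthonormal for $\langle\cdot,\cdot\rangle_p$. Put $c(k)=\sum_je_j(k)^2$. Every $g$ in the span satisfies $g(k)\le\sqrt{c(k)}\,\|g\|_p$, and hence $g(k)-\gamma\|g\|_p^2\le c(k)/(4\gamma)$.

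Since $\sum_kp(k)c(k)=r$, we get $\omega_i(\gamma)\le d_i/(4\gamma)=4\eta d_i/N$. Apply Lemmas 2 and 3, and conclude as in Appendix B.4. ∎

### C.2 Proof of Proposition 6

All five classes are convex. The first row follows by taking $f_0=0$ and $f_a=-\varepsilon\mathbf 1_{\{x_a\}}$.

**Linear functions.** The coordinate vectors give $d$ dips. Conversely, the matrix $(g_a(x_b)/\varepsilon)_{a,b}$ has rank at most $d$, trace $m$, and squared Frobenius norm at most $65m/64$. The squared trace is at most the rank times the squared Frobenius norm, so $m\le65d/64$.

**Lipschitz functions.** Each $g_a$ is 2-Lipschitz, so the points of a dip system are $7\varepsilon/16$-separated. Conversely, take $2\varepsilon$-separated points $x_a$. Let $x^{(1)}$ denote the first coordinate of $x$, and set

$$
f_0(x)=\tfrac12x^{(1)},\qquad g_a(x)=\big(\varepsilon-\tfrac12\operatorname{dist}(x,x_a)\big)_+.\tag{9}
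$$

The functions $f_0$ and $f_0-g_a$ are 1-Lipschitz and form a dip system. They are also nondecreasing in $x^{(1)}$.

**Nondecreasing functions.** The lower bound is (9) with $d=1$. For the upper bound, order the points increasingly. Then

$$
f_0(x_{a-1})-\varepsilon/8\le f_a(x_{a-1})\le f_a(x_a)=f_0(x_a)-\varepsilon.
$$

So $f_0$ rises by at least $7\varepsilon/8$ between consecutive points, and $m\le1+16/(7\varepsilon)$.

**Convex functions, lower bound.** Let $f_0(x)=\|x\|^2/(4d)$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in the unit ball, with $\chi(0)=1$. Put $g_a(x)=\varepsilon\chi((x-x_a)/r)$, where $r=C_d\sqrt\varepsilon$ and the points $x_a$ are $r$-separated.

For a large enough constant $C_d$, the Hessian of $g_a$ has norm at most $1/(2d)$ and its gradient has norm at most $1/2$. Then $f_0-g_a$ is convex and 1-Lipschitz. This gives $\Omega_d(\varepsilon^{-d/2})$ dips.

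**Convex functions, upper bound.** Take a dip system of size $m$, and let $c=1/(5(d+2))$. For each $b$, at most $1/(64c^2)$ indices $a\ne b$ have $|g_a(x_b)|>c\varepsilon$. By Turán's theorem, there is a subsystem of size $\Omega_d(m)$ in which $|g_a(x_b)|\le c\varepsilon$ for all $a\ne b$. Within this subsystem, let $P_a=(x_a,f_0(x_a))\in\mathbb R^{d+1}$.

We claim that each $P_b$ is at distance more than $c\varepsilon$ from the convex hull of the others. Otherwise, by Carathéodory's theorem, $P_b$ is within $c\varepsilon$ of a convex combination $\sum_j\theta_jP_j$ of at most $d+2$ other points. Choose $a$ with $\theta_a\ge1/(d+2)=5c$. Since $f_a$ is convex and 1-Lipschitz,

$$
f_a(x_b)\le\sum_j\theta_jf_a(x_j)+c\varepsilon\le\sum_j\theta_jf_0(x_j)-5c\varepsilon+2c\varepsilon\le f_0(x_b)-2c\varepsilon.
$$

This contradicts $|g_a(x_b)|\le c\varepsilon$.

We finish with the packing argument of Dudley (1974). By the claim, there are unit vectors $n_b$ with $\langle n_b,P_b-P_a\rangle\ge c\varepsilon$ for all $a\ne b$. The points $Q_b=P_b+n_b$ satisfy

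$$
\|Q_a-Q_b\|^2\ge4\langle n_a-n_b,P_a-P_b\rangle\ge8c\varepsilon.
$$

Consider the Minkowski sum of $\operatorname{co}\{P_a\}$ and the unit ball. Each $Q_b$ maximizes $\langle n_b,\cdot\rangle$ on this body, so it lies on the boundary. The boundary is the image of an enclosing $d$-sphere of radius $O_d(1)$ under the nearest-point projection, which is 1-Lipschitz. It therefore contains only $O_d(\varepsilon^{-d/2})$ points at mutual distance at least $\sqrt{8c\varepsilon}$. ∎

## Appendix D. Omitted Proof Details for Section 5

Call an $\varepsilon$-dip system *flat* if the values $f_0(x_a)$ lie in an interval of length $\varepsilon/4$. We first show that, for a class learnable alone at rate $(C,\alpha)$, a flat system of size $m\le K$ satisfies

$$
m\le m(\varepsilon):=5\varepsilon^2(16C/\varepsilon)^{1/(1-\alpha)}.\tag{10}
$$

Since $\varepsilon\le2$, $C\ge1$ and $\alpha\ge1/2$, we have $m(\varepsilon)\ge5\cdot256$. So assume $m\ge16$.

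Apply Lemma 11 to a single agent, with $\delta=\varepsilon/2$ and horizon $n=\lfloor m/(4\varepsilon^2)\rfloor\ge1$. Its mean loss is $f_v/2$. Every label other than $v$ has gap at least $\frac12(\varepsilon-\varepsilon/8-\varepsilon/4)\ge\varepsilon/4$. Hence $\varepsilon n/16\le Cn^\alpha$. Together with $m\le4\varepsilon^2n+16$, this gives (10).

Now write $n_\star=NT/\log K$, so that

$$
\mathfrak R(\log K)\le T\varepsilon+T\sqrt{\max_i\mathfrak d_i(\varepsilon)/n_\star}\qquad\text{for every }\varepsilon>0.
$$

By Theorem 1, it suffices to find $\varepsilon$ of the right order with $\mathfrak d_i(\varepsilon)\le50n_\star\varepsilon^2$ for all $i$. This inequality is trivial when $\varepsilon>2$.

**Part (a).** Splitting the range of $f_0$ divides a dip system into at most $\lceil8/\varepsilon\rceil\le10/\varepsilon$ flat systems. So $\mathfrak d_i(\varepsilon)\le10\,m(\varepsilon)/\varepsilon$. The choice $\varepsilon=(16C)^\beta n_\star^{\beta-1}$ makes this equal to $50n_\star\varepsilon^2$, and $(16C)^\beta\le16C$.

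**Part (b).** By symmetry, the functions $0$ and $-g_a/2=(f_a-f_0)/2$ belong to $\operatorname{co}\mathcal F_i$. They form a flat $(\varepsilon/2)$-dip system, so $\mathfrak d_i(\varepsilon)\le m(\varepsilon/2)$. The choice $\varepsilon=32C\,n_\star^{\alpha-1}$ makes this equal to $\frac54n_\star\varepsilon^2$.

**Part (c).** Write $\alpha=(s+1)/(s+2)$ with $s\ge0$. Let $\mathcal Z$ be a metric space whose $\varepsilon$-covering numbers are $\Theta(\varepsilon^{-s})$. For $s=0$, take a single point. For $s>0$, take binary sequences, at distance $2^{-j/s}$ when they first differ in position $j$.

Give $[0,1]\times\mathcal Z$ the maximum metric. Let $\mathcal F$ consist of the 1-Lipschitz functions into $[-1,1]$ that are nondecreasing in the first coordinate.

A single agent partitions $\mathcal Z$ into $O(\varepsilon^{-s})$ cells of diameter at most $\varepsilon$. In each cell that contains arms, it keeps one with the smallest first coordinate. In every round, this arm's loss exceeds that of any other arm in its cell by at most $\varepsilon$. Regret $O(\sqrt{mn})$ is achievable with $m$ arms over $n$ rounds (Audibert and Bubeck, 2009). The agent's regret is therefore $O(\varepsilon n+\sqrt{\varepsilon^{-s}n})$, which is $O(n^\alpha)$ for $\varepsilon=n^{-1/(s+2)}$.

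The Lipschitz argument in Appendix C.2, including (9), gives $\mathfrak d(\mathcal F,\varepsilon)=\Theta(\varepsilon^{-(s+1)})$. The function $h(x)=x^{(1)}$ satisfies condition (ii). Theorem 8 and (3) now give regret $\widetilde\Omega_\alpha(T(NT)^{-1/(s+3)})$, and $1/(s+3)=1-\beta$. ∎

## Appendix E. Omitted Proof Details for Section 6

We will use the following construction twice. Given a set $S$ of arms, an agent can map $S$ and its complement to two points at which $h_i$ differs by at least 1. Mixing $h_i$ with zero then gives it, for any $c\in[0,1]$, the mean loss

$$
c\,\mathbf 1\{k\in S\}+\text{a term independent of }k.\tag{11}
$$

The feature map does not depend on $c$.

### E.1 The Communication Cost

This is the usual delay argument (Yi and Vojnović, 2023; Wan et al., 2024). Take two agents at distance $D$. One of them, say $o$, is at distance at least $D/2$ from some $n=\lfloor N/2\rfloor$ agents.

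Let $\Delta=\min\{T,\lceil D/2\rceil\}$. Form $M=\lfloor T/\Delta\rfloor$ periods of length $\Delta$, followed by zero losses. For each period, toss a fair coin $c\in\{0,1\}$. Using (11), give the $n$ distant agents the mean loss $c\,\mathbf 1\{k=1\}$, and give $n$ other agents the mean loss $\frac12\mathbf 1\{k\ne1\}$. Any remaining agent has zero loss.

The global mean loss of arm 1 then differs from that of the other arms by $\pm n/(2N)$. The actions of $o$ during a period are independent of that period's coin. A sum of $M$ independent signs has expected absolute value at least $\sqrt{M/2}$, so

$$
\mathrm{Reg}_T^\star\ge\frac12\cdot\frac n{2N}\cdot\Delta\sqrt{M/2}\ge\frac{\sqrt{\Delta T}}{24}.\tag{12}
$$

### E.2 The Bandit Cost

The next construction uses helper agents to cancel the functions $f_0$. Its product structure is familiar from combinatorial bandits (Audibert et al., 2014).

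**Lemma 12.** *If $n$ agents have $\mathfrak d_i(\varepsilon)\ge m\ge2$, then*

$$
\mathrm{Reg}_T^\star+1=\widetilde\Omega\Big(\frac1N\min\Big\{n\varepsilon T,\ \sqrt{\min\{n,\log K\}\,nmT}\Big\}\Big).
$$

*Proof.* We may assume $m\le4NT$, because from that value on the minimum equals its first term. Let $H=1$ under condition (ii), and $H=\lceil\log T\rceil$ otherwise. Define the positive integers

$$
n'=\min\Big\{n,\Big\lfloor\frac N{H+1}\Big\rfloor\Big\},\qquad J=\min\Big\{n',\Big\lfloor\frac{\log K}{\log m}\Big\rfloor\Big\},\qquad w=\Big\lfloor\frac{n'}J\Big\rfloor.
$$

Choose $J$ groups of $w$ workers among the $n$ agents. Assign to each worker $H$ helpers of its own, and give all other agents zero loss. Identify the arms with $[m]^J$, letting surplus arms duplicate existing ones. A worker in group $j$ maps arm $k=(k_1,\dots,k_J)$ to the point $x_{k_j}$ of its dip system.

The helpers of this worker reproduce the function

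$$
y(k)=\tfrac12\big(1-f_0(x_{k_j})\big)\in[0,1],
$$

up to a term independent of $k$. Under (ii), one helper does so exactly, by choosing features at which $h_i$ takes the required values. Otherwise, helper $l\in[H]$ uses (11) with $c=2^{-l}$. Its set $S$ consists of the arms for which the $l$-th binary digit of $y(k)$ is 1, where we write $1=0.11\ldots$. The total error then lies in $[-1/T,0]$.

Let $\delta=\min\{\varepsilon/2,\frac14\sqrt{m/(wT)}\}$, and draw $k^\star$ uniformly from $[m]^J$. Give each worker in group $j$ the mean loss $f_0/2-(\delta/\varepsilon)g_{k^\star_j}$. The helpers cancel the terms $f_0/2$. So the global mean loss of arm $k$ exceeds that of $k^\star$ by at least

$$
\frac{7w\delta}{8N}\,\big|\{j:k_j\ne k^\star_j\}\big|-\frac1T.
$$

Apply Lemma 11 to each group, conditionally on the other coordinates of $k^\star$. Using $n'/2\le Jw\le n'$, we obtain

$$
\mathrm{Reg}_T^\star+1\ge\frac7{32}\cdot\frac{Jw\delta T}N\ge\frac7{256N}\min\Big\{n'\varepsilon T,\sqrt{Jn'mT}\Big\}.
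$$

Finally, $n'=\widetilde\Omega(n)$ and $J=\widetilde\Omega(\min\{n,\log K\})$. ∎

### E.3 Proof of Theorem 8

By (12) and Lemma 12, there is a number $r=\widetilde O(\mathrm{Reg}_T^\star)$ with $r\ge\sqrt T$ and

$$
r\ge\frac1N\min\big\{n\varepsilon T,\sqrt{\Lambda nmT}\big\}\tag{13}
$$

whenever $n\ge\nu$ agents have $\mathfrak d_i(\varepsilon)\ge m\ge1$. The case $m=1$ follows from $r\ge\sqrt T$, because $\Lambda n\le N^2$.

Let $\varepsilon_i$ be the smallest point of the grid $\{1/T,2/T,4/T,\dots\}$ at which

$$
\Lambda\,\mathfrak d_i(\varepsilon_i)\le Nr\varepsilon_i.
$$

Then $\varepsilon_i\le4$, and agents with the same class have the same $\varepsilon_i$.

Fix a grid point $\varepsilon$, and suppose exactly $n>0$ agents have $\varepsilon_i=2\varepsilon$. Then $n\ge\nu$, and each of these agents has $\mathfrak d_i(\varepsilon)>Nr\varepsilon/\Lambda$. With $y=n\varepsilon T/N$, inequality (13) gives $r\ge\min\{y,\sqrt{ry}\}$, so $y\le r$.

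Summing over the grid,

$$
E:=\frac TN\sum_i\varepsilon_i\le1+2r\log(4T).
$$

The definition of $\varepsilon_i$ also gives $\frac1N\sqrt{\Lambda T\sum_i\mathfrak d_i(\varepsilon_i)}\le\sqrt{rE}$. Therefore

$$
\mathfrak R(\Lambda)\le E+\sqrt{rE}=\widetilde O(\mathrm{Reg}_T^\star).
$$

Together with (12), this proves the theorem. ∎
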